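\documentclass[runningheads,a4paper]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{amsmath}

\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathcal{K}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\MP}{{\rm MP}}
\newcommand{\dd}{{\rm d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}

\title{Hierarchical priors for low-rank matrix estimation: exact risk and sharp conditions on the hyperparameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exact risk of Bayesian low-rank matrix estimation}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Bayesian estimators of a low-rank matrix usually rely on a factorization with many Gaussian columns, and on a prior on the column variances that should switch off the superfluous ones. The known frequentist guarantees are upper bounds, up to constants and logarithms. We compute the risk of the posterior mean itself, leading constant included, for a general prior on the variances. The setting is Gaussian reduced rank regression in which both dimensions and the number of columns are of order $d$, and the rank $r$ may be almost as large. The risk is that of the best equivariant estimator that knows the true singular values, plus a term given by one scalar equation. For the usual inverse gamma prior with scale $b$, the estimator matches this oracle if and only if $b\ll r^{5/4}d^{-3/4}$. If $b$ and $r$ are fixed, its risk is of order $d^{8/5}$, whereas the optimal rate is $d$.
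\\
\\
{\bf Keywords:} Bayesian inference, reduced rank regression, matrix factorization, automatic relevance determination, singular value shrinkage.
\end{abstract}

\section{Introduction}

A low-rank matrix can be estimated by penalized least squares~\cite{Bunea,Rohde} or by a posterior mean. The priors used in practice write the matrix as $MN^T$, where $M$ and $N$ have a large number $k$ of Gaussian columns, and learn the variances of these columns from the data~\cite{Lim,Salakhutdinov,Babacan}. One hopes that the variances of the useless columns will be driven to zero.

Alquier~\cite{Alquier} justified this for the inverse gamma prior of~\cite{Babacan}. If the scale $b$ of the prior is a very small power of the dimension and the likelihood is tempered, the estimator attains the rate of the penalized methods up to logarithms. His Remark~2 and his conclusion raise two questions: how small must $b$ be, and would another prior do better? Upper bounds cannot answer them. Nor can they tell whether the Bayesian estimator is better or worse than its penalized competitors.

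We answer these questions by computing the risk. For $n\times d$ matrices with $k$, $n$ and $d$ of the same order, we prove that
$$ \text{risk of the posterior mean}=\text{oracle risk}+nd\,\nu^2+\text{smaller terms}, $$
where $\nu$ solves a scalar equation that involves only the dimensions and the law of the variances. The reason is that the posterior mean applies the optimal shrinker of~\cite{Shabalin,GD} to the leading singular values of the data, and keeps a fraction $\nu$ of all the others. This gives necessary and sufficient conditions for optimality, in rate and in constant.

Section~\ref{section_model} presents the model, the oracle and the priors, and reviews what is known about them. Section~\ref{section_theorem} contains the result, its consequences for the usual priors, and the proofs.

\section{Model and priors}
\label{section_model}

\subsection{Reduced rank regression}

We observe $Y=XB+\mathcal{E}$, where $X$ is a deterministic $\ell\times p$ matrix and $B$ is an unknown $p\times m$ matrix. The entries of $\mathcal{E}$ are independent centered Gaussian variables with a known variance, which we normalize to $1$. The loss is $\|X\hat B-XB\|_F^2$. We write $\|\cdot\|$ for the operator norm, $\sigma_i(\cdot)$ for the singular values in decreasing order, and $\KL$ for the Kullback divergence.

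Let the columns of $Q$ be an orthonormal basis of the range of $X$. Then $W=Q^TY$ is sufficient and, after a transposition if needed,
\begin{equation}
\label{model}
W=\Theta+Z\in\mathbb{R}^{n\times d},\qquad n=\min({\rm rank}(X),m),\quad d=\max({\rm rank}(X),m).
\end{equation}
Here $\Theta=Q^TXB$, the matrix $Z$ is standard Gaussian, and the loss is $\|\hat\Theta-\Theta\|_F^2$. We put $\theta_i=\sigma_i(\Theta)$, and we let $W=\sum_{i\leq n}y_iu_iv_i^T$ be the singular value decomposition of $W$.

\subsection{The equivariant oracle}

An estimator is equivariant if $\tilde\Theta(UWV^T)=U\tilde\Theta(W)V^T$ for all orthogonal $U$ and $V$. Penalizing the rank or the nuclear norm of $\Theta$ gives such estimators, and so does any other way of shrinking the $y_i$.

The risk of an equivariant estimator is constant on the orbit $\{U\Theta V^T\}$. It is therefore minimized by the posterior mean $\Theta^\star$ for the uniform prior on this orbit (see~\cite{Yekutieli} for a recent use of this classical argument). We call $\Theta^\star$ the oracle, since it uses the unknown $\theta_i$, and we denote its risk by $R^\star(B)$. Every equivariant estimator satisfies
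\begin{equation}
\label{pythagoras}
\E\|\tilde\Theta-\Theta\|_F^2=R^\star(B)+\E\|\tilde\Theta-\Theta^\star\|_F^2 .
\end{equation}
If ${\rm rank}(\Theta)\leq r$, then $R^\star(B)=O(rd)$, and $rd$ is the minimax rate~\cite{Bunea,Rohde}.

When the rank is fixed and $n/d$ converges, the asymptotically best shrinker is known~\cite{Shabalin,GD}. With $y_+=\sqrt n+\sqrt d$, it is
$$ \eta(y)=\frac{\sqrt{(y^2-n-d)^2-4nd}}{y}\ \text{ if }y>y_+,\qquad \eta(y)=0\ \text{ otherwise}. $$

\subsection{Priors on factorizations}

Let $P\neq\delta_0$ be a probability distribution on $[0,\infty)$, which may depend on the dimensions. The prior $\pi$ is the law of $\sum_{j\leq k}M_jN_j^T$, where the $\gamma_j$ are i.i.d.\ from $P$ and, given them,
$$ M_j\sim\mathcal{N}_p(0,\gamma_j(X^TX)^+),\qquad N_j\sim\mathcal{N}_m(0,\gamma_jI_m) $$
independently. In the coordinates~\eqref{model}, a draw from $\pi$ is
$$ \Theta'=\sum_{j=1}^k\gamma_jG_jH_j^T,\qquad G_j\sim\mathcal{N}(0,I_n),\quad H_j\sim\mathcal{N}(0,I_d). $$
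We let $\hat\Theta$ be the posterior mean and $R(B)=\E\|\hat\Theta-\Theta\|_F^2$ its risk.

The prior of~\cite{Babacan,Alquier} has $1/\gamma_j\sim{\rm Gamma}(a,b)$ and no factor $(X^TX)^+$. For an orthogonal design this is only a change of units: if $X^TX=\ell I_p$ and the noise variance is $\sigma^2$, a scale $b_0$ in~\cite{Alquier} corresponds to $b=b_0\sqrt\ell/\sigma$ here. Gamma, half-Cauchy and spike-and-slab laws are other natural choices for $P$.

The PAC-Bayesian method~\cite{DT} used in~\cite{Alquier} was later applied to matrix completion and to variational approximations~\cite{MaiAlquier,AlquierRidgway}, and to spectral Student priors~\cite{Dalalyan}. These results cover more general designs and noises than ours, but they are upper bounds with logarithmic factors for tempered posteriors. Contraction results for other overfitted factorizations are given in~\cite{Chakraborty,Mauri}.

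Exact results exist in three other situations: for the variational approximation, which has a closed form~\cite{Nakajima}; in fixed dimension with a smooth, compactly supported prior~\cite{Aoyagi}; and when the signal is drawn from the prior~\cite{Miolane,Pourkamali}. To our knowledge, the frequentist risk of the hierarchical posterior mean in high dimension was not known, even in order of magnitude.

\section{Theoretical analysis}
\label{section_theorem}

\subsection{Theorem}

For $\mu>0$, let $z(\mu)=\int e^{-\mu\gamma^2}P(\dd\gamma)$ and $P_\mu(\dd\gamma)=e^{-\mu\gamma^2}P(\dd\gamma)/z(\mu)$. We define $\nu>0$ by
\begin{equation}
\label{fixedpoint}
\nu=k\int\gamma^2\,P_{nd\nu/2}(\dd\gamma).
\end{equation}
The right-hand side is positive, continuous and nonincreasing in $\nu$, so there is exactly one solution. Fix $\kappa\in(0,1]$ and $L\geq1$. We use two assumptions.
\begin{itemize}
\item {\bf Assumption (A1):} $d\geq2$, $\kappa d\leq k\leq n$, ${\rm rank}(\Theta)\leq r$ for an integer $r\geq1$, and $\theta_1\leq d^L$.
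\item {\bf Assumption (A2):} the number $\varrho\geq r\log d$ satisfies $z(nd\nu/2)\geq e^{-\varrho}$, and $P(\dd\gamma)\geq e^{-\varrho}\dd\gamma$ on the (possibly empty) interval $[d^{-3/5},4\theta_1/\sqrt{nd}]$.
\end{itemize}
The estimator uses neither $r$ nor $\varrho$.

\begin{thm}
\label{thm}
There are $c,C>0$, depending only on $\kappa$ and $L$, such that under {\bf (A1)} and {\bf (A2)} with $\varrho\leq cd$,
\begin{equation}
\label{main1}
\E\Bigl\|\hat\Theta-\sum_{i\leq r}\eta(y_i)u_iv_i^T-\nu\sum_{i>r}y_iu_iv_i^T\Bigr\|_F^2\leq C\varrho d\left(\frac{\varrho}{d}\right)^{1/20}
\end{equation}
and
\begin{equation}
\label{main2}
\bigl|R(B)-R^\star(B)-nd\,\nu^2\bigr|\leq C\varrho d\left(\frac{\varrho}{d}\right)^{1/40}.
\end{equation}
\end{thm}

To apply this to the inverse gamma prior, let $\zeta\sim{\rm Gamma}(a,1)$. For $x>0$, let $u>0$ be the solution of
\begin{equation}
\label{defPsi}
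2u=x\,\frac{\E[\zeta^{-2}e^{-u/\zeta^2}]}{\E[e^{-u/\zeta^2}]},\qquad\text{and put}\quad \Psi_a(x)=\frac{4u^2}{x}.
\end{equation}
We will see that $\Psi_a$ is positive and continuous, that $\Psi_a(0+)=0$, and that $\Psi_a(x)\sim x^{1/5}$ as $x\to\infty$.

\begin{cor}
\label{cor}
Let $d\to\infty$ under {\bf (A1)}, with $\kappa$, $L$ and $a>0$ fixed and $r\leq d/(\log d)^{42}$. The following expansions hold uniformly in $B$.
\begin{enumerate}
\item[(i)] If $1/\gamma_j\sim{\rm Gamma}(a,b)$ with $d^{-L}\leq b\leq L$, then
$$ R(B)=R^\star(B)+(1+o(1))\,k\,\Psi_a(ndkb^4)+o(rd). $$
In particular,
\begin{align*}
R(B)=R^\star(B)+o(rd)&\iff b=o(r^{5/4}d^{-3/4}),\\
R(B)=O(rd)&\iff b=O(r^{5/4}d^{-3/4}).
\end{align*}
\item[(ii)] Let $P$ be fixed, with a positive continuous density on $(0,\infty)$ that is equivalent to a positive multiple of $\gamma^{a-1}$ at $0$. Assume that the density is bounded below by a power of $\gamma$ at infinity, or that $\theta_1\leq Ld$. Then
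$$ R(B)=R^\star(B)+ak+o(rd). $$
\item[(iii)] If $P$ is a fixed mixture, with positive weights, of $\delta_0$ and of a law as in (ii), then $R(B)=R^\star(B)+o(rd)$.
\end{enumerate}
\end{cor}

\begin{rmk}
Take $k=n=d$ and fixed hyperparameters $(a,b)$ in (i). As long as $r=o(d^{3/5})$, we get
$$ R(B)\sim b^{4/5}d^{8/5}. $$
So no fixed $b$, however small, adapts to the rank. On the other hand, the value used in~\cite{Alquier} is of order $\ell^{-1/2}d^{-5}$ in our units, while $b=o(d^{-3/4})$ is enough for all ranks at once. By (ii), a gamma or half-Cauchy prior attains the rate $rd$ without tuning and without a logarithm, but each column adds $a$ to the risk.
\end{rmk}

\begin{rmk}
When $nd\nu^2=o(rd)$ in the corollary, no equivariant estimator improves on the posterior mean by more than $o(rd)$, even if it is tuned with the knowledge of $B$. Penalization does not have this property. For square matrices of fixed rank, the worst-case asymptotic loss of $\eta$ is $2rd$. It is $3rd$ for the best hard threshold (rank penalty) and $6rd$ for the best soft threshold (nuclear norm penalty)~\cite{GD2}.
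\end{rmk}

\begin{rmk}
Here is the heuristic behind~\eqref{fixedpoint}. Together, the useless columns act like extra noise of variance $v=\sum_j\gamma_j^2$. This lowers the log-likelihood by about $ndv^2/4$. Linearizing at $v=\nu$ shows that each $\gamma_j$ is reweighted by $\exp(-nd\nu\gamma_j^2/2)$, and~\eqref{fixedpoint} says that the reweighted variables reproduce $\nu$.
\end{rmk}

Theorem~\ref{thm} concerns the actual posterior. The estimator $\hat\Theta_\lambda$ of~\cite{Alquier} replaces the likelihood by $\exp(-\lambda\|W-\Theta'\|_F^2)$ with $\lambda\leq1/4$. We do not obtain its exact risk, but we show that $b$ must tend to zero for it too.

\begin{prop}
\label{prop}
Fix $\kappa$, $L$, $a$ and $\lambda\in(0,1/2]$. Let $\kappa d\leq k\leq n$, $1/\gamma_j\sim{\rm Gamma}(a,b)$ with $1/d\leq b\leq L$, and $B=0$. There is $c>0$ such that $\E\|\hat\Theta_\lambda\|_F^2\geq c(db)^{4/3}$ for all large $d$.
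\end{prop}

\subsection{Proof}

The divergence between the law of the singular values of $W$ and their marginal law under $\pi$ can be as large as the risk itself, so it is too crude for our purpose. The main idea is to reweight the marginal density by a simple factor. After this, the divergence is of smaller order (Steps 1--3). We then move the singular values and use convexity to identify the posterior mean (Steps 4--6). Changes of variables of this kind are a standard tool for log-gases~\cite{Johansson}.

In the proof of Theorem~\ref{thm}, constants depend only on $\kappa$ and $L$. We put
$$ \eps=\varrho/d,\qquad \delta=\eps^{1/10},\qquad w=\delta^2\sqrt d,\qquad J=\lceil\delta^5d\rceil . $$
We take $\eps$ smaller than a suitable constant. Since $\eps\geq(\log d)/d$, this makes $d$ large, and $\max(2r,\sqrt d)\leq J\leq k/2$.

\subsubsection{Preliminaries.}
We use the following facts freely; see e.g.~\cite{DavidsonSzarek}. A $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$, and exceeds its mean or its median by $u$ with probability at most $e^{-u^2/2}$. The vector of singular values is $1$-Lipschitz for $\|\cdot\|_F$. The extreme singular values of a standard Gaussian $n_1\times n_2$ matrix have means in $[|\sqrt{n_1}-\sqrt{n_2}|,\sqrt{n_1}+\sqrt{n_2}]$.

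In particular, let $G$ be standard Gaussian with at most $d$ rows and $d$ columns, and let $\mathfrak d(G)^2=\sum_i(\sigma_i(G)-3\sqrt d)_+^2$. Then $\mathfrak d(G)$ has median $0$, and
\begin{equation}
\label{dist}
\E\, e^{\mathfrak d(G)^2/4}\leq2,\qquad \sum_i(\sigma_i(G)^2-18d)_+\leq2\,\mathfrak d(G)^2 .
\end{equation}
The power series of the logarithm gives, for any real square matrix $A$,
\begin{equation}
\label{logdet}
-\log\det(I-A)\leq\Tr A+\|A\|_F^2\qquad\text{if }\|A\|\leq1/2 .
\end{equation}

Let $\MP$ be the Marchenko--Pastur law for singular values. Its density is $(4nd-(y^2-n-d)^2)_+^{1/2}/(\pi ny)$, which is at most $C/\sqrt d$. Its second moment is $d$, and the formula for its Stieltjes transform reads
\begin{equation}
\label{stieltjes}
\eta(u)=u-\frac{d-n}{u}-n\int\frac{2u}{u^2-y^2}\,\MP(\dd y),\qquad u>y_+ .
\end{equation}
Differentiating $\eta^2$ gives $0\leq\eta'(u)\leq C\sqrt{u/(u-y_+)}$ for $u>y_+$. Hence
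\begin{equation}
\label{holder}
|\eta(u)-\eta(u')|\leq C\bigl(|u-u'|+d^{1/4}|u-u'|^{1/2}\bigr)\qquad\text{for all }u,u'.
\end{equation}

\begin{lem}
\label{lemMP}
There is an event $\Omega$ with $\mathbb P(\Omega^c)\leq2\exp(-d^{3/5}/2)$ on which $y_{r+1}\leq\|Z\|\leq y_++w\leq3\sqrt d$ and, for $r\leq j\leq J$ and every Lipschitz function $\psi$ on $[0,y_++w]$,
$$ \Bigl|\sum_{i>j}\psi(y_i)-n\int\psi\,\dd\MP\Bigr|\leq C\delta^5d\bigl(\sqrt d\,{\rm Lip}(\psi)+|\psi(0)|\bigr). $$
\end{lem}

\noindent\textit{Proof.}
Let $\mathsf N(u)=\#\{i:\sigma_i(Z)>u\}$ and $\mathsf W=\int_0^\infty|\mathsf N(u)-n\MP(u,\infty)|\dd u$. G\"otze and Tikhomirov~\cite{GT} proved that $\sup_u|\E\mathsf N(u)-n\MP(u,\infty)|\leq C\sqrt n$, uniformly for $\kappa\leq n/d\leq1$. We use this for $u\leq3\sqrt d$, and the tail bound on $\|Z\|$ for larger $u$. If $Z'$ is an independent copy of $Z$, then
$$\E\int|\mathsf N-\E\mathsf N|\leq\sum_i\E|\sigma_i(Z)-\sigma_i(Z')|\leq\sqrt2\,n.$$
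Thus $\E\mathsf W\leq Cd$. As $\mathsf W$ is $\sqrt n$-Lipschitz, $\Omega=\{\mathsf W\leq\E\mathsf W+d,\ \|Z\|\leq y_++w\}$ has the stated probability. By Weyl's inequalities, $y_{r+1}\leq\|Z\|$, and $\#\{i>j:y_i>u\}$ differs from $\mathsf N(u)$ by at most $j+r$. An integration by parts concludes. $\square$

\medskip
Let $\varphi$ be the standard Gaussian density. For a symmetric $A\succ-I_n$, let $q_A$ be the density of an $n\times d$ matrix whose columns, given a Haar orthogonal matrix $O$, are i.i.d.\ $\mathcal N(0,I+OAO^T)$. The next lemma rests on second moment computations of the kind used for detection in spiked models~\cite{MRZ}, and on the classical comparison of Haar and Gaussian matrices by polar decomposition (see~\cite{Tropp}). Note the order of the arguments of $\KL$ in (b).

\begin{lem}
\label{lemKL}
There is $c_0>0$ with the following properties.

(a) Let $\Theta_0$ be an $n'\times d'$ matrix with $n',d'\geq\kappa d/2$, rank at most $r$ and $\|\Theta_0\|\leq c_0\sqrt d$. Let $f_0$ be the density of $U\Theta_0V^T$ plus standard Gaussian noise, with $U,V$ independent Haar matrices. Then $\KL(f_0,\varphi)\leq Cr^2$.

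(b) If $\|A\|\leq c_0$, then $\KL(\varphi,q_A)\leq C\bigl((\Tr A)^2+\|A\|_F^4\bigr)$.
\end{lem}

\noindent\textit{Proof.}
Write a standard Gaussian square matrix of size $n'$ as $G=O\Sigma$, where $\Sigma=(G^TG)^{1/2}$ is independent of the Haar matrix $O$. Since $\Tr\Sigma\geq\|G\|_F^2/\|G\|$, we have $\E\Tr\Sigma\geq c\,n'^{3/2}$.

(a) Let $a_i$ be the singular values of $\Theta_0$. Then
$$\KL(f_0,\varphi)\leq\log\int f_0^2/\varphi=\log\E\exp\Bigl(\sum_{i,j}a_ia_jU_{ij}V_{ij}\Bigr).$$
We have $\E[G|O]=(\E\Tr\Sigma/n')\,O$. By Jensen's inequality, we may therefore replace $U_{ij}V_{ij}$ by $vG_{ij}G'_{ij}$, with $G,G'$ independent Gaussian matrices and $v\leq C/d$. The bound becomes $-\frac12\sum_{i,j\leq r}\log(1-v^2a_i^2a_j^2)\leq Cr^2$.

(b) We first show that, for $A$ symmetric and $0\leq u\leq cn/\|A\|^2$,
\begin{equation}
\label{haar}
\log\E\, e^{u\Tr(AOAO^T)}\leq u(\Tr A)^2/n+Cu^2\|A\|_F^4/n^2 .
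\end{equation}
Subtracting $(\Tr A/n)I$ from $A$ reduces this to the case $\Tr A=0$. By invariance, $\E[\Sigma_{ij}\Sigma_{lh}]=c_1\delta_{ij}\delta_{lh}+c_2(\delta_{il}\delta_{jh}+\delta_{ih}\delta_{jl})$ with $c_2\geq0$. Hence $\E[GAG^T|O]=(c_1+c_2)OAO^T$, and $c_1+c_2\geq\E(\Tr\Sigma)^2/n^2\geq cn$. Put $v=u/(c_1+c_2)$ and let $a_i$ be the eigenvalues of $A$. By Jensen's inequality, the left side of~\eqref{haar} is at most $-\frac12\sum_{i,j}\log(1-2va_ia_j)\leq2v^2\|A\|_F^4$. This proves~\eqref{haar}.

Now put $g=q_{2A}/\varphi$ and $A'=OAO^T$. A Gaussian integration and~\eqref{logdet} give
$$ \int g^2\varphi=\E\det(I-4AA')^{-d/2}\leq\E\exp\bigl(2d\Tr(AA')+8d\Tr(A^2A'^2)\bigr). $$
By Cauchy--Schwarz and~\eqref{haar}, applied to $A$ and to $A^2$, the logarithm of this is at most $C((\Tr A)^2+\|A\|_F^4)$.

Finally $q_A/\varphi=\mathcal Pg$, where $\mathcal Pg(x)=\E\, g((x+Z)/\sqrt2)$. Borell's reverse hypercontractive inequality~\cite{Borell}, with exponents $0$ and $1/2$, states that $\int\log(\mathcal Pg)\varphi\geq2\log\int\sqrt g\,\varphi$. By H\"older's inequality, $1=(\int g\varphi)^3\leq(\int\sqrt g\,\varphi)^2\int g^2\varphi$. Therefore $\KL(\varphi,q_A)\leq\log\int g^2\varphi$. $\square$

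\medskip
\noindent\textit{Proof of Theorem~\ref{thm}.}
Let $f$ and $f_\star$ be the marginal densities of $W$ under $\pi$ and under the uniform prior on the orbit of $\Theta$. A function of $y=(y_i)$ has the same expectation under~\eqref{model} as under $f_\star$.

The function $\phi=\log(f/\varphi)$ is convex and orthogonally invariant, and $\hat\Theta=\nabla\phi(W)$. Its restriction to diagonal matrices, written $\phi(y)$, is convex and invariant under signed permutations. It follows that $\hat\Theta=\sum_i\xi_iu_iv_i^T$, where $\xi=\nabla\phi(y)$ satisfies $\xi_1\geq\dots\geq\xi_n\geq0$~\cite{Lewis}. The same holds for $\Theta^\star$, with coefficients $\xi_i^\star$.

Put $S=\sum_j\gamma_j^2G_jG_j^T$ and $T=S(I+S)^{-1}$, and write $\E_\pi$ for the expectation in the Bayesian model. Given $S$, the columns of $W$ are i.i.d.\ $\mathcal N(0,I+S)$. So
$$\phi(W)=\log\E_S\bigl[\det(I+S)^{-d/2}e^{\Tr(TWW^T)/2}\bigr]$$
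is also a symmetric convex function of $(y_i^2)$, and
\begin{equation}
\label{defs}
\xi_i=s_iy_i,\qquad s_i=\E_\pi[u_i^TTu_i|W],\qquad 1\geq s_1\geq\dots\geq s_n\geq0 .
\end{equation}

\subsubsection{Step 1: the weight.}
Let $C_1\geq1$ be a constant, and put
$$ t=\max(\nu,C_1\eps),\quad \mu=\frac{ndt}{2},\quad z=z(\mu),\quad \gamma_0^2=\frac{5\varrho}{\mu},\quad \tau=18d\gamma_0^2=\frac{180\varrho}{nt},\quad K=t\varrho d . $$
As $\tau\leq180/(\kappa C_1)$, we can fix $C_1$ so that $2\tau\leq\min(c_0,1)$.

The function $-\log z(\cdot)$ is concave, vanishes at $0$, and has derivative $\nu/k$ at $nd\nu/2$. Hence $\varrho\geq nd\nu^2/(2k)$, so $\nu^2\leq2\eps$. If $t>\nu$, concavity also gives $-\log z\leq\varrho+\mu\nu/k\leq\varrho+C\eps\varrho$. In all cases,
\begin{equation}
\label{params}
t^2\leq2\eps,\qquad z\geq e^{-2\varrho},\qquad t-C_1\eps\leq k\int\gamma^2\dd P_\mu\leq t .
\end{equation}
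It follows that
\begin{equation}
\label{params2}
t\leq\tau,\qquad \varrho^2\leq K\leq C\varrho^2/\tau,\qquad K\leq2\delta^5\varrho d=2\delta^{15}d^2 .
\end{equation}
With functions of $S$ acting on its eigenvalues, we define
$$ \omega(W)=\exp\Bigl(-\frac t2\sum_i\min(y_i^2,36d)\Bigr),\qquad \beta(S)=\frac{dt}{4}\Tr\bigl((S\wedge1)-\tau\bigr)_+ , $$
and $\mathcal Z=\E_\pi[\omega(W)e^{\beta(S)}]$. The reweighted marginal is $\tilde f=f\omega/\mathcal Z$. It satisfies $\int\tilde f\leq1$.

\subsubsection{Step 2: upper bound on $\mathcal Z$.}
We claim that
\begin{equation}
\label{upper}
\log\mathcal Z\leq-\frac{nd}{2}\log(1+t)+k\log z+CK .
\end{equation}
Given $S$, the matrix $W$ has the law of $(I+S)^{1/2}Z$. Replacing $S$ by $S\wedge1$ decreases the singular values, and so increases $\omega$. Write
$$\omega(W)=e^{-t\|W\|_F^2/2}\exp\Bigl(\frac t2\sum_i(y_i^2-36d)_+\Bigr).$$
Absorbing the first factor into the Gaussian law produces a determinant and leaves a column covariance at most $2I$. Under this new law, the second factor has mean at most $\E\, e^{2t\mathfrak d(Z)^2}\leq2$, by~\eqref{dist}. With $t'=t(1-2t)$ we get
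$$ \E_\pi[\omega|S]\leq2\det\bigl((1+t)I+t(S\wedge1)\bigr)^{-d/2}\leq2(1+t)^{-nd/2}e^{-dt'\Tr(S\wedge1)/2}. $$
Since $t'\geq t/2$, this implies $\E_\pi[\omega|S]e^{\beta(S)}\leq2(1+t)^{-nd/2}e^{-dt'\Tr(S\wedge\tau)/2}$.

Let $\bar\gamma_j=\gamma_j\wedge\gamma_0$, $\bar S=\sum_j\bar\gamma_j^2G_jG_j^T$ and $G=(G_1|\dots|G_k)$. We have $\bar S\preceq S$ and $\bar S\preceq\gamma_0^2GG^T$. So~\eqref{dist} gives
$$ \Tr(S\wedge\tau)\geq\Tr(\bar S\wedge\tau)\geq\sum_j\bar\gamma_j^2\|G_j\|^2-2\gamma_0^2\,\mathfrak d(G)^2 . $$
Absorbing the quadratic term into the law of $G$ shrinks its columns, which decreases $\mathfrak d(G)$. As $dt'\gamma_0^2\leq t$, we obtain
$$ \E_G\, e^{-dt'\Tr(S\wedge\tau)/2}\leq2\prod_j(1+dt'\bar\gamma_j^2)^{-n/2}\leq2\prod_je^{-(1-3t)\mu\bar\gamma_j^2}. $$
By Jensen's inequality and~\eqref{params}, each factor has mean at most
$$(z+e^{-5\varrho})^{1-3t}\leq z\,e^{6t\varrho}(1+d^{-3}).$$
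This proves~\eqref{upper}.

\subsubsection{Step 3: lower bound on $f$.}
We claim that
\begin{equation}
\label{lower}
\KL(f_\star,f)\leq\frac{nd}{2}\bigl(\log(1+t)-t\bigr)-k\log z+CK .
\end{equation}
Let $r'\leq r$ be the number of $\theta_i$ larger than $c_0\sqrt d$. We restrict the prior to the intersection of two independent events.

The first event concerns the first $r'$ columns. By QR decomposition, $\sum_{j\leq r'}\gamma_jG_jH_j^T$ has uniformly distributed singular vectors, and its singular values $\theta'_i$ are those of $R_1{\rm diag}(\gamma_j)R_2^T$. The triangular matrices $R_1$ and $R_2$ have independent entries. These are $\mathcal N(0,1)$ above the diagonal, and $\chi_{n-j+1}$, respectively $\chi_{d-j+1}$, on it. We require that each entry be within $d^{-L-3}$ of $0$, $\sqrt{n-j+1}$ or $\sqrt{d-j+1}$, respectively, and that
$$ \gamma_j\sqrt{(n-j+1)(d-j+1)}\in[\theta_j,\theta_j+1],\qquad j\leq r' . $$
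These values of $\gamma_j$ lie in the interval of {\bf (A2)}. So the event has probability at least $(cd^{-L-3})^{r(r+1)}(e^{-\varrho}/d)^r\geq e^{-C\varrho^2}$. On it, $\sum_{i\leq r'}(\theta_i'-\theta_i)^2\leq4r$.

The second event concerns $S_0=\sum_{j>r'}\gamma_j^2G_jG_j^T$. By~\eqref{params},
$$P_\mu(\gamma>\gamma_0)\leq d^{-3},\qquad \int_{\gamma>\gamma_0}\gamma^2\dd P_\mu\leq\gamma_0^2d^{-3}.$$
Thus, for i.i.d.\ $\gamma_j\sim P_\mu$, the sum $\sum_{j>r'}\gamma_j^2\ind(\gamma_j\leq\gamma_0)$ has mean $t+O(\eps)$ and variance at most $\gamma_0^2t\leq C\eps^2$. The event
$$ \max_{j>r'}\gamma_j\leq\gamma_0,\qquad \Bigl|\sum_{j>r'}\gamma_j^2-t\Bigr|\leq C\eps $$
then has probability at least $1/2$. Under $P$, its probability is therefore at least $\frac12z^ke^{\mu(t-C\eps)}\geq z^ke^{\mu t-CK}$. Given such $\gamma_j$, the variance of $\Tr S_0$ is $2n\sum_{j>r'}\gamma_j^4\leq C\eps$. So, with conditional probability at least $1/2$,
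\begin{equation}
\label{goodS}
\|S_0\|\leq\tau,\qquad |\Tr S_0-nt|\leq C\varrho .
\end{equation}

On the two events, the law of $W$ is a mixture of the laws $f_{\theta',S_0}$ of $\sum_{i\leq r'}\theta_i'U_iV_i^T+W_0$. Here $(U_i)$ and $(V_i)$ are uniform orthonormal frames, and $W_0\sim q_{S_0}$ is independent of them. By convexity of $\KL$,
\begin{equation}
\label{restrict}
\KL(f_\star,f)\leq-k\log z-\mu t+CK+\sup_{\theta',S_0}\KL(f_\star,f_{\theta',S_0}).
\end{equation}
In the last divergence, condition both laws on the first $r'$ pairs of singular vectors of the signal, and subtract $\sum_{i\leq r'}\theta'_iU_iV_i^T$. This bounds it by $\KL(f_1,q_{S_0})$, where $f_1$ is the density of $\Theta_1+Z$ and $\Theta_1$ has two diagonal blocks. The first block is ${\rm diag}(\theta_i-\theta_i')$. The second is uniformly rotated, with singular values $(\theta_i)_{i>r'}$. Lemma~\ref{lemKL}(a) gives $\KL(f_1,\varphi)\leq2r+Cr^2$. The function $\phi_0=\log(q_{S_0}/\varphi)$ is convex and even, so $\E\phi_0(\Theta_1+Z)\geq\E\phi_0(Z)$. Therefore
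\begin{equation}
\label{shift}
\KL(f_1,q_{S_0})=\KL(f_1,\varphi)-\E\phi_0(\Theta_1+Z)\leq Cr^2+\KL(\varphi,q_{S_0}).
\end{equation}

Define $A$ by $(I+A)^{-1}=(I+S_0)^{-1}+tI$. Then
$$ q_{S_0}(W)=q_A(W)\,e^{t\|W\|_F^2/2}\det\bigl((1+t)I+tS_0\bigr)^{-d/2}. $$
An eigenvalue $x$ of $S_0$ gives the eigenvalue $(x-t-tx)/(1+t+tx)$ of $A$. This is at most $x+t$ in absolute value, and equals $x-t+O(t(x+t))$. By~\eqref{params}, \eqref{params2} and~\eqref{goodS}, we get $\|A\|\leq c_0$, $|\Tr A|\leq C\varrho$ and $\|A\|_F^2\leq2\tau\Tr S_0+2nt^2\leq C\varrho$. Lemma~\ref{lemKL}(b) yields
$$ \KL(\varphi,q_{S_0})\leq C\varrho^2-\frac{ndt}{2}+\frac{nd}{2}\log(1+t)+\frac{dt}{2}\Tr S_0 . $$
The last term is at most $\mu t+CK$. With~\eqref{restrict} and~\eqref{shift}, this proves~\eqref{lower}.

Since $\sum_{i>r}y_i^2\leq\|Z\|_F^2$, we have $-\E\log\omega\leq ndt/2+18trd$. When we add this to~\eqref{upper} and~\eqref{lower}, the leading terms cancel, and $\E\log(f_\star/\tilde f)\leq CK$. By Jensen's inequality, every orthogonally invariant $g\geq0$ then satisfies
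\begin{equation}
\label{key}
\E\log\frac{g(W)}{\tilde f(W)}\leq CK+\log\int g .
\end{equation}

We apply~\eqref{key} three times. First take $g=\tilde f\,\E_\pi[e^{\beta(S)}|W]$, which has integral $1$. By~\eqref{defs} and convexity,
$$\sum_i(s_i-\tau)_+\leq\E_\pi[\Tr(T-\tau)_+|W]\leq\frac{4}{dt}\E_\pi[\beta(S)|W].$$
Hence
\begin{equation}
\label{D1}
\E D_1\leq C\varrho,\qquad\text{where } D_1=\sum_i(s_i-\tau)_+ .
\end{equation}

\subsubsection{Step 4: the bulk.}
We claim that
\begin{equation}
\label{D2}
\E[D_2^2\ind_\Omega]\leq CKd^2,\qquad\text{where } D_2=\sum_{i>r}|s_i-t|\,y_i^2 .
\end{equation}
Let $\psi$ be odd and $1$-Lipschitz, and vanish on $[6\sqrt d,\infty)$. The field $F(W)=\sum_i\psi(y_i)u_iv_i^T$ is $1$-Lipschitz for $\|\cdot\|_F$, as one sees by applying $\psi$ to the symmetric dilation of $W$. Also $\|F\|\leq3\sqrt d$.

For $|\alpha|\leq1/2$, the map $W\mapsto W+\alpha F(W)$ is bi-Lipschitz. So the function $g_\alpha=\tilde f(W+\alpha F)\det(I+\alpha\nabla F)$ has integral at most $1$. This map moves no singular value across $6\sqrt d$. The convexity of $\phi$ and~\eqref{logdet} give
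$$ \log(g_\alpha/\tilde f)\geq\alpha\mathsf T-C\alpha^2d^2,\qquad \mathsf T=\langle\hat\Theta-(1+t)W,F\rangle+{\rm div}\,F . $$
Apply~\eqref{key} to the sum of the $g_\alpha$ over the multiples $\alpha$ of $1/d$ in $[-1/2,1/2]$. On this grid, the maximum of the lower bound is at least $c\min(|\mathsf T|,d^2)^2/d^2-C$. Therefore $\E\min(|\mathsf T|,d^2)^2\leq CKd^2$.

Put $\mathsf S_\psi=\sum_{i>r}(s_i-t)y_i\psi(y_i)$. Then
$$ \mathsf T-\mathsf S_\psi=\sum_{i\leq r}(s_i-t)y_i\psi(y_i)-\langle\Theta,F\rangle-\bigl(\langle Z,F\rangle-{\rm div}\,F\bigr). $$
The first term is $O(rd)$. So is the second on $\Omega$, because $\Theta F^T=(W-Z)F^T$ has rank at most $r$ and norm at most $Cd$. By Stein's second order identity~\cite{Bellec}, the third has second moment $\E\|F\|_F^2+\E\Tr[(\nabla F)^2]\leq10d^2$. As $|\mathsf S_\psi|\leq Cd^2$, we conclude that $\E[\mathsf S_\psi^2\ind_\Omega]\leq CKd^2$.

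We use two functions, equal to $\psi_1(y)=y$ and $\psi_2(y)=y^2/(6\sqrt d)$ on $[0,3\sqrt d]$, and affine on $[3\sqrt d,6\sqrt d]$. Let ${\rm Av}$ and ${\rm Cov}$ be the mean and covariance over $i>r$, with weights proportional to $y_i^2$. On $\Omega$, Lemma~\ref{lemMP} and the bound on the density of $\MP$ give
$$cd^2\leq\sum_{i>r}y_i^2\leq9d^2,\qquad {\rm Av}|y-{\rm Av}\,y|\geq c\sqrt d.$$
Thus $|{\rm Av}\,s-t|$ and ${\rm Cov}(s,y)/\sqrt d$ are at most $C(|\mathsf S_{\psi_1}|+|\mathsf S_{\psi_2}|)/d^2$.

Since $s$ and $y$ are both nonincreasing,
$$ {\rm Cov}(s,y)\geq\tfrac14\,{\rm Av}|s-{\rm Av}\,s|\;{\rm Av}|y-{\rm Av}\,y| . $$
Indeed, the left side is linear in $s$ and the right side is sublinear. So it is enough to treat the indicator of an initial segment, of weight $x$ say. The covariance is then a concave function of $x$ that vanishes at $0$ and $1$ and has maximum $\frac12{\rm Av}|y-{\rm Av}\,y|$, while ${\rm Av}|s-{\rm Av}\,s|\leq2\min(x,1-x)$.

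We obtain $D_2\leq C(|\mathsf S_{\psi_1}|+|\mathsf S_{\psi_2}|)$ on $\Omega$, and~\eqref{D2} follows.

\subsubsection{Step 5: the leading singular values.}
Let $\Delta_i=\xi_i-\eta(y_i)$ and $\mathcal I=\{i\leq J:|\Delta_i|\geq C_2\delta\sqrt d\}$. We claim that, for a large enough constant $C_2$,
\begin{equation}
\label{D3}
\E[D_3\ind_\Omega]\leq CK/\delta\leq C\delta^4\varrho d,\qquad\text{where } D_3=\sum_{i\in\mathcal I}\Delta_i^2 .
\end{equation}
The integral of an invariant function of $W$ is a constant times its integral over $\{y_1\geq\dots\geq y_n\geq0\}$ against
$$\mathcal V(y)=\prod_{i<j}|y_i^2-y_j^2|\prod_iy_i^{d-n}.$$
Extend $\tilde f\mathcal V$ symmetrically to $\mathbb R_+^n$, and by $0$ elsewhere. Let $h\in\mathbb R^n$ have independent coordinates. Each is $0$ with probability $1-1/d$, and otherwise has density $e^{-|u|/w}/(2w)$. With $\|h\|_0$ the number of nonzero coordinates, put
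$$ g(y)=\E_h\bigl[d^{-\|h\|_0}(\tilde f\mathcal V)(y+h)\bigr]/\mathcal V(y). $$
For fixed $h$ and ordered $y$, the coordinates of $y+h$ can be in at most $n^{\|h\|_0}$ different orders. So $\int g\leq1$. The term $h=0$ gives $g\geq\tilde f/4$. By~\eqref{key}, the nonnegative variable $\Xi=\log(4g/\tilde f)$ has mean at most $CK$. It remains to show that $\Xi\geq\delta D_3/4$ on $\Omega$.

From now on, let $h_i$ be uniform on $[\delta\Delta_i,\delta\Delta_i+w]$ for $i\in\mathcal I$, independently, and let $h_i=0$ otherwise. For $i\in\mathcal I$, $h_i$ has the sign of $\Delta_i$, and $\delta|\Delta_i|/2\leq|h_i|\leq2\delta|\Delta_i|$. Restricting the integral that defines $g$ to these values and using Jensen's inequality,
\begin{equation}
\label{Xi}
\Xi\geq\E_h\log\frac{(\tilde f\mathcal V)(y+h)}{(\tilde f\mathcal V)(y)}-\sum_{i\in\mathcal I}\Bigl(\log(2d^2)+\frac{2\delta|\Delta_i|}{w}\Bigr).
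\end{equation}

Let $u$ lie between $y_i$ and $y_i+h_i$. If $C_2$ is large, \eqref{holder} gives $|\eta(u)-\eta(y_i)|\leq|\Delta_i|/10$. If $\Delta_i<0$, then $\eta(y_i)\geq|\Delta_i|$ because $\xi_i\geq0$. In that case $\eta(u)\geq0.9|\Delta_i|>\eta(y_++2w)$, and so $u>y_++2w$. In both cases $u>y_{J+1}$.

On $(y_{J+1},\infty)$, consider the increasing function
$$ \eta_n(u)=u-\frac{d-n}{u}-\sum_{j>J}\frac{2u}{u^2-y_j^2}. $$
Lemma~\ref{lemMP} and~\eqref{stieltjes} give $|\eta_n(u)-\eta(u)|\leq C\delta^5d^{3/2}/w^2=C\delta\sqrt d$ for $u\geq y_++2w$. By monotonicity and~\eqref{holder}, the one-sided bound $\eta_n\leq\eta+C\delta\sqrt d$ holds on all of $(y_{J+1},\infty)$.

By the convexity of $\phi$, the logarithm in~\eqref{Xi} is at least
$$ \sum_{i\in\mathcal I}\Bigl\{\int_{y_i}^{y_i+h_i}(\xi_i-\eta_n(u))\dd u-6t\sqrt d\,|h_i|\Bigr\}+\sum_{i<j\leq J}\sum_\pm\log\frac{|y_i\pm y_j+h_i\pm h_j|}{y_i\pm y_j}. $$
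The preceding bounds show that each term in braces is at least $|h_i|(0.9|\Delta_i|-C\delta\sqrt d)$.

In the double sum, only the pairs that meet $\mathcal I$ contribute. For such a pair, $h_i\pm h_j$ has density at most $1/w$. It is bounded in absolute value by $m_{ij}=2\delta(|\Delta_i|\ind_{i\in\mathcal I}+|\Delta_j|\ind_{j\in\mathcal I})$, and $m_{ij}\geq w$. If $y_i\pm y_j\geq2m_{ij}$, the term is at least $-\log2$. Otherwise its mean is at least $\log(w/2)-1-\log(2m_{ij})$. In both cases the mean is at least $-Cm_{ij}/w$.

So the double sum and the last sum in~\eqref{Xi} together cost at most
$$C\frac Jw\,\delta\sum_{i\in\mathcal I}|\Delta_i|\leq C\delta^4\sqrt d\sum_{i\in\mathcal I}|\Delta_i|.$$
None of these constants depends on $C_2$. For $C_2$ large, we get $\Xi\geq\delta D_3/4$, which proves~\eqref{D3}.

The same argument applies to the oracle, with $f_\star$ in place of $\tilde f$ and $t=0$, since~\eqref{key} is then just Jensen's inequality. So~\eqref{D3} also holds for the sum $D_3^\star$ built from $\xi^\star$.

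\subsubsection{Step 6: end of the proof.}
We have $\xi_i\leq y_i$, $\eta(y_i)\leq y_i$ and $\xi_i^\star\leq\theta_1\leq d^L$. By Cauchy--Schwarz, $\Omega^c$ contributes at most $C$ to the expectations below, so we work on $\Omega$.

For the first $r$ indices, $\sum_{i\leq r}\Delta_i^2\leq D_3+C\delta^2rd$, whose mean is at most $C\delta^2\varrho d$.

For $i>r$ we have $\eta(y_i)\leq C\delta\sqrt d$. Call $i>r$ \emph{large} if $\xi_i>C_3\delta\sqrt d$. We choose $C_3$ so that every large $i\leq J$ belongs to $\mathcal I$ and satisfies $ty_i\leq\xi_i\leq2\Delta_i$. The large indices form an initial segment of $\{r+1,\dots,n\}$. We now bound $\sum_{i>r}(s_i-t)^2y_i^2$.

If $J$ is large, then $D_3\geq c\delta^7d^2$. By~\eqref{D3}, this has probability at most $C\delta^7$. The sum is at most $D_2$, so by~\eqref{D2} this case contributes at most $C\delta^{7/2}\sqrt K\,d\leq C\delta\varrho d$.

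If $J$ is not large, the large indices contribute at most $4D_3$. Lemma~\ref{lemMP} gives $y_J^2\geq d/2$, and $s$ is nonincreasing. So all the other indices $i>r$ satisfy $s_i\leq C\delta$, and their contribution is at most $C\delta D_2$. Separating the cases $s_i\leq2\tau$ and $s_i>2\tau$, and using $t\leq\tau$, we see that it is also at most $2\tau D_2+C\delta dD_1$. By~\eqref{params2} and~\eqref{D2}, $\E[D_2\ind_\Omega]\leq C\varrho d/\sqrt\tau$. With~\eqref{D1}, the mean contribution of these indices is at most
$$ C\varrho d\,\min\bigl(\delta/\sqrt\tau,\ \sqrt\tau+\delta\bigr)\leq C\varrho d\sqrt\delta . $$
Finally, replacing $t$ by $\nu$ costs at most $C\eps^2d^2=C\eps\varrho d$. This proves~\eqref{main1}.

We turn to the oracle. The first $r$ indices are treated as above. In the Bayesian model with the orbit prior, the compression of the signal to the singular vectors of $W$ of index $i>r$ has rank at most $r$ and norm at most $2\|Z\|$. Let $\mathsf Z$ be the posterior mean of $\|Z\|$ in that model. Then
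$$\xi^\star_{r+1}\leq2\mathsf Z,\qquad \sum_{i>r}\xi_i^\star\leq2r\mathsf Z,\qquad \E\mathsf Z^4\leq Cd^2.$$
If $J$ is not large for $\xi^\star$, then $\sum_{i>r}(\xi_i^{\star})^2\leq4D_3^\star+C\delta\sqrt d\,r\mathsf Z$. Otherwise, which has probability at most $C\delta^7$, this sum is at most $4r\mathsf Z^2$. Hence
\begin{equation}
\label{oracle}
\E\Bigl\|\Theta^\star-\sum_{i\leq r}\eta(y_i)u_iv_i^T\Bigr\|_F^2\leq C\delta\varrho d .
\end{equation}
Weyl's inequalities give $nd-Crd\leq\E\sum_{i>r}y_i^2\leq nd$. By~\eqref{pythagoras}, \eqref{main1}, \eqref{oracle} and the triangle inequality in $L^2$,
$$ \bigl|\sqrt{R(B)-R^\star(B)}-\nu\sqrt{nd}\bigr|\leq C\sqrt{\varrho d}\;\eps^{1/40}. $$
As $nd\nu^2\leq2\varrho d$, we obtain~\eqref{main2}. $\square$

\medskip
\noindent\textit{Proof of Corollary~\ref{cor}.}
Here we put $\mu=nd\nu/2$, so that $nd\nu^2=2k\mu\int\gamma^2\dd P_\mu$.

(i) Write $\gamma=b/\zeta$, $u=\mu b^2$ and $x=ndkb^4$. Then~\eqref{fixedpoint} becomes~\eqref{defPsi}, and $nd\nu^2=k\Psi_a(x)$. Let $\mathsf m(u)$ be the ratio in~\eqref{defPsi}, so that $x=2u/\mathsf m(u)$ and $\Psi_a(x)=2u\,\mathsf m(u)$. The map $u\mapsto x$ is an increasing bijection of $(0,\infty)$.

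As $u\to0$, dominated convergence gives $u\,\mathsf m(u)\to0$. As $u\to\infty$, Laplace's method shows that the reweighted law of $\zeta$ concentrates at $(2u)^{1/3}$, the minimizer of $\zeta+u/\zeta^2$. Hence $\mathsf m(u)\sim(2u)^{-2/3}$, $x\sim(2u)^{5/3}$ and $\Psi_a(x)\sim x^{1/5}$.

Restricting to $\zeta\geq1+u^{1/3}$ gives $-\log z(\mu)\leq C(1+x^{1/5})$. On the interval of {\bf (A2)}, the density of $P$ is at least $\exp(-bd^{3/5}-C\log d)$, and $bd^{3/5}\leq Cx^{1/5}$. So we can take $\varrho=C(r\log d+x^{1/5})$. Then $\varrho/d\leq C(\log d)^{-41}$, and the error in~\eqref{main2} is $o(rd+k\Psi_a(x))$. The equivalences follow, because $\Psi_a(x)=o(r)$ if and only if $x=o(r^5)$, and likewise with $O$.

(ii) and (iii) Since $2\mu=ndk\int\gamma^2\dd P_\mu$ and $P$ is fixed, $\mu\to\infty$ and $\mu\leq Cd^3$. In case (ii), the substitution $\gamma=u/\sqrt\mu$ shows that $z(\mu)$ is of order $\mu^{-a/2}$ and that $2\mu\int\gamma^2\dd P_\mu\to a$. In case (iii), $z(\mu)\geq P(\{0\})$, and $\mu\int\gamma^2\dd P_\mu\to0$ by dominated convergence. In both cases {\bf (A2)} holds with $\varrho=Cr\log d$. $\square$

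\medskip
\noindent\textit{Proof of Proposition~\ref{prop}.}
Let $\hat\rho$ be the tempered posterior. Formula~\eqref{defs} holds under $\hat\rho$, with $T=2\lambda S(I+2\lambda S)^{-1}$. Put $x=(db)^{2/3}\geq1$ and $\bar\gamma=b/x$, so that $d^2\bar\gamma^2=x$.

The weight $\Lambda=\exp(2\lambda\langle W,\Theta'\rangle-\lambda\|\Theta'\|_F^2)$ satisfies $\E\Lambda\leq1$ for each $\Theta'$. We have $P(\gamma\leq\bar\gamma)\geq e^{-Cx}$. Restricting $\pi$ to $\{\max_j\gamma_j\leq\bar\gamma\}$ and using Jensen's inequality, we get $\E\log\int\Lambda\,\dd\pi\geq-C_4kx$.

Let $u=2(C_4kx+\log2)$, and let $\mathcal A$ be any event with $\pi(\mathcal A)\leq e^{-u}$. Then
$$ u\,\E\hat\rho(\mathcal A)\leq\E\log\int e^{u\ind_{\mathcal A}}\Lambda\,\dd\pi-\E\log\int\Lambda\,\dd\pi\leq u/2 . $$
We take for $\mathcal A$ the event that fewer than $k/4$ eigenvalues of $S$ exceed $c_3^2\bar\gamma^2n/100$, for a small constant $c_3$.

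Let us bound $\pi(\mathcal A)$. The probability that at least $k/2$ of the $\gamma_j$ are below $c_3\bar\gamma$ is at most $2^k(2^ae^{-x/(2c_3)})^{k/2}$. Otherwise $S\succeq c_3^2\bar\gamma^2G'G'^T$, where $G'$ is an $n\times\lceil k/2\rceil$ standard Gaussian matrix. With probability at least $1/2$, all the singular values of $G'$ exceed $\sqrt n/5$. By concentration, $k/4$ of them are below $\sqrt n/10$ with probability at most $e^{-cd^2}$. Since $u\leq Cd^{5/3}$, we get $\pi(\mathcal A)\leq e^{-u}$ for $c_3$ small and $d$ large.

Outside $\mathcal A$ we have $\Tr T\geq cx$, so $\E\sum_is_i\geq cx/2$. By Chebyshev's sum inequality and Cauchy--Schwarz,
$$\|\hat\Theta_\lambda\|_F^2=\sum_is_i^2y_i^2\geq\Bigl(\sum_is_i\Bigr)^2\|W\|_F^2/n^2.$$
Moreover $\sum_is_i\leq n$, and $\|W\|_F^2\geq nd/2$ except with probability $e^{-cd^2}$. Hence $\E\|\hat\Theta_\lambda\|_F^2\geq cx^2$. $\square$

\section{Conclusion}

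To first order, the prior on the column variances affects the risk of Bayesian matrix factorization through the single number $nd\nu^2$. When this number is negligible, the posterior mean performs as well as an oracle that knows the singular values of the signal. The inverse gamma prior has this property only below a sharp threshold on its scale, and it misses the optimal rate by a power of the dimension when its hyperparameters are fixed.

We made no attempt to optimize the exponents in Theorem~\ref{thm}, and they are too small to give numerical guarantees in moderate dimension. The proof uses Gaussian noise of known variance, comparable dimensions and orthogonal invariance. The exact risk under tempering, or in matrix completion where the invariance is lost, remains open.

\end{document}
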